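\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Black Box Privacy Estimation for a Fixed\\ H\"older-Smooth Algorithm:\\ How Often Does the Worst Case Occur?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Askin, Kutta and Dette estimate the privacy violation of a black box algorithm on one pair of databases at the rate $\sqrt{\ln n}\,n^{-\beta/a}$. Here the output densities are $\beta$-H\"older on $\mathbb{R}^d$ and $a=2\beta+d$. We determine how far such rates can be improved when, as in their work, the algorithm stays fixed while the number $n$ of runs grows. We assume known smoothness $\beta\le1$ and known regularity constants, maximize the loss over a cube of outputs, and count sample sizes on a logarithmic scale.

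For one pair, the frequency with which an algorithm can force an error above $(T/n)^{\beta/a}$ is of exact order $1/T$. The logarithm is thus needed only for a vanishing share of sample sizes. For a $k$-parameter H\"older family of pairs, explored adaptively, the gain is polynomial. The best exponent available at all sample sizes is $\beta/(a+k)$. For $\beta/(a+k)<\gamma<\beta/a$, the largest lower limiting frequency with which an algorithm can force an error above $n^{-\gamma}$ is exactly
$\min\{1,(\sqrt{k\gamma/\beta}-\sqrt{1-a\gamma/\beta})^2\}$.
The critical exponent for hardness at almost all sample sizes is $\beta/a$ if $k\le a$, and $4\beta k/(a+k)^2$ if $k>a$.
\end{abstract}

\begin{IEEEkeywords}
Differential privacy, data-centric privacy, individual lower bounds, adaptive sampling
\end{IEEEkeywords}

\section{Introduction}

\textit{Differential privacy} (DP) \cite{Dwork} limits what the output of a randomized algorithm reveals about one record of its input. We call two databases \textit{adjacent} if they differ in at most one record.

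\begin{definition}
An algorithm $A$ satisfies $\epsilon$-DP if $\PP(A(x)\in E)\le e^\epsilon\,\PP(A(x')\in E)$ for all adjacent $x,x'$ and all events $E$.
\end{definition}

An auditor who can only run $A$ must infer the smallest such $\epsilon$ from samples. Askin, Kutta and Dette \cite{AKD} do this through the absolute log-ratio of the densities of $A(x)$ and $A(x')$. Its supremum is the \textit{data-specific privacy violation} $\epsilon_{x,x'}$. Maximizing over the neighbors $x'$ of $x$ gives the \textit{data-centric privacy level} $\epsilon_x$, and maximizing over $x$ as well gives the global parameter. For $\beta$-H\"older densities and a compact set of outputs in $\mathbb{R}^d$, their estimator for one pair has error
\begin{equation}\label{eq:AKD}
\mathcal{O}_P\big(\sqrt{\ln n}\;n^{-\beta/a}\big),\qquad a:=2\beta+d.
\end{equation}
Their MPL algorithm applies it to a list of pairs chosen in advance, such as a grid in a cube of input statistics. It then computes a lower confidence bound for the best pair on the list.

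\subsubsection*{\textbf{Related work}}
Statistical audits based on events appear in \cite{StatDP,Sniper}. Worst-case limits of black box methods are studied in \cite{GM,LO,Gorla}, and \cite{Gorla} also gives estimators under Lipschitz assumptions. The maximum of a H\"older signal in white noise has minimax rate $(\ln n/n)^{\beta/(2\beta+1)}$ \cite{IK,Lepski}, which suggests that only the power of the logarithm in \eqref{eq:AKD} can be improved. Lower bounds for a single distribution \cite{AL,GKKW} typically state that a minimax rate is nearly attained infinitely often. See \cite{BLZ} for the related issue of superefficiency.

Choosing databases adaptively is a bandit problem with a continuum of arms, and our tools come from that area. Hierarchical methods refine only nearly optimal cells \cite{KSU,BMSS}, and \cite{WBS} derives local minimax rates from the volumes of level sets. Other methods examine a random subset of the arms \cite{CV,Hyperband,KJ}. Our search combines these two ideas. The nested random bumps in our lower bounds follow Kleinberg \cite{Kleinberg}, who used them to make one function hard infinitely often. We are not aware of earlier work that determines \textit{how often} the maximum of a fixed H\"older function can be hard to estimate.

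\subsubsection*{\textbf{The problem of a fixed algorithm}}
The statement \eqref{eq:AKD} concerns one algorithm and growing $n$. A minimax lower bound may use a new algorithm for each $n$, typically one whose loss has a small peak hidden in a wide plateau. One algorithm cannot play this role at every accuracy. The wide plateau makes all coarser accuracies easy, and a peak that is hidden later must lie on top of the present one. Minimax bounds therefore leave open how well a given algorithm can be audited at a typical sample size.

\subsubsection*{\textbf{This work}}
We measure the probability of missing a prescribed accuracy, averaged over $n\le N$ with weights $1/n$, and let $N\to\infty$ with the algorithm fixed. We treat a family of adjacent pairs with $k$ real parameters. The case $k=0$ is that of \eqref{eq:AKD}, and $k\ge1$ covers the data-centric level when the neighbors form a continuum. All results refer to the H\"older class of Section~\ref{sec:prelim}. Its constants are known to the auditor, except in Corollary~\ref{cor:unknown}. We make no assumption on the shape or size of the set where the loss is nearly maximal.

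\subsubsection*{\textbf{Main contributions}}
\begin{itemize}
\item For one pair, a single estimator has errors whose moments of order $a/\beta$ sum to $\mathcal{O}(\ln N)$ over $n\le N$. It misses the accuracy $(T/n)^{\beta/a}$ with frequency $\mathcal{O}(1/T)$, which is optimal (Theorem~\ref{thm:one}).
\item For $k\ge1$, we find the exact lower limiting frequency of failure for each exponent strictly between $\beta/(a+k)$ and $\beta/a$ (Theorem~\ref{thm:many}).
\item We identify the critical exponent for hardness at all large $n$ (Corollary~\ref{cor:threshold}). It exceeds the worst-case exponent for every $k\ge1$, by a factor that tends to four as $k\to\infty$.
\item This polynomial gain is impossible if the databases are listed in advance, as in MPL (Proposition~\ref{prop:list}).
\end{itemize}

\section{Statistical preliminaries}\label{sec:prelim}

\subsection{Algorithms and procedures}

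Fix integers $d\ge1$ and $k\ge0$, a smoothness $\beta\in(0,1]$ and a constant $L\ge2\cdot3^d$. Let $(x_s,x_s')$, $s\in[0,1]^k$, be adjacent pairs. The outputs $A(x_s)$ and $A(x_s')$ have densities $f(s,\cdot)$ and $g(s,\cdot)$ on $\mathbb{R}^d$. With $C=[0,1]^d$ and $\mathcal{Z}=[0,1]^k\times C$, our target is
\[
\epsilon^*:=\sup_{z\in\mathcal{Z}}\ell(z),\qquad \ell(z):=|\ln f(z)-\ln g(z)|,
\]
where $\ell=0$ if both densities vanish. The class $\mathcal{A}$ consists of the algorithms with the following properties.
\begin{itemize}
\item[(A1)] On $\mathcal{Z}$, both $f$ and $g$ are bounded by $L$ and $\beta$-H\"older with constant $L$ in the maximum norm.
\item[(A2)] The value $\epsilon^*$ is attained at a point where $f,g\ge1/L$.
\end{itemize}
The densities may vanish elsewhere. For $k=0$ and $\epsilon^*\in(0,\infty)$, conditions (C1) and (C2) of \cite{AKD} imply (A1) and (A2) for some $L$. Indeed, they give H\"older densities and an attained maximum, and a finite positive loss forces both densities to be positive there.

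A \textit{procedure} specifies, for every budget $n$, a randomized rule that makes at most $n$ independent runs of $A$ on databases of the family and returns a number $\hat\epsilon_n$. Each database may depend on earlier outputs. If none does, the procedure is \textit{non-adaptive}. Rules for different budgets need not be related. We write $\err_n=|\hat\epsilon_n-\epsilon^*|$. The symbol $\lesssim$ hides constants that depend only on $\beta,d,k,L$.

\subsection{Frequency of failure}

For a sequence of accuracies $(\delta_n)$, let
\begin{equation}\label{eq:freq}
F_N(\delta_n):=\frac1{\ln N}\sum_{n\le N}\frac1n\,\PP(\err_n>\delta_n).
\end{equation}
Each doubling of the budget receives asymptotically the same weight. Replacing the probability by the indicator of a set of integers, and taking $\liminf$ or $\limsup$, defines the lower or upper \textit{logarithmic density} of that set.

\subsection{Histogram scores}

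Following \cite{AKD}, we put a floor under the densities and set
\[
\lambda:=\big|\ln(f\vee L^{-1})-\ln(g\vee L^{-1})\big|,\qquad \rho_j:=4L^22^{-\beta j}.
\]
Then $\lambda\le\ell$, and $\max\lambda=\epsilon^*\le2\ln L$ by (A2). A \textit{$j$-cube} is a closed dyadic cube of side $2^{-j}$. Since $y\mapsto\ln(y\vee L^{-1})$ is $L$-Lipschitz, $\lambda$ varies by at most $\rho_j/2$ on a $j$-cube.

Let $Q=S\times E\subset\mathcal{Z}$ be a $j$-cube and let $s$ be the center of $S$. Run $A$ on each of $x_s,x_s'$ exactly $r$ times, and let $X,X'$ count the outputs in $E$. The \textit{score} $\hat\lambda(Q)$ is obtained by substituting $2^{dj}X/r$ and $2^{dj}X'/r$ for $f$ and $g$ in $\lambda$. The same runs give the scores of all $E$.

\begin{lemma}\label{lem:score}
For $A\in\mathcal{A}$ and $u\ge1$,
\[
\PP\Big(\sup_{z\in Q}|\hat\lambda(Q)-\lambda(z)|>u\rho_j\Big)\le4\exp\big(-ur2^{-aj}/3\big).
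\]
\end{lemma}
\begin{IEEEproof}
The mean of $2^{dj}X/r$ is within $L2^{-\beta j}$ of $f$ throughout $Q$. Put $y=urL2^{-(d+\beta)j}$. As $\EE X\le rL2^{-dj}$, Bernstein's inequality gives
\[
\PP(|X-\EE X|>y)\le2e^{-y^2/(2\EE X+2y/3)}\le2e^{-ur2^{-aj}/3}.
\]
The same holds for $X'$. Outside these two events, the error is at most $2L\cdot(1+u)L2^{-\beta j}\le u\rho_j$.
\end{IEEEproof}

\section{Privacy estimation as a search problem}\label{sec:search}

For one pair we search over outputs, and for a family of pairs we search over databases. One analysis covers both tasks.

Let $\phi$ be a continuous function on $[0,1]^D$ that varies by at most $\rho_j$ on every $j$-cube, $j\ge0$. Put $\phi^*=\max\phi$ and $\Delta=\phi^*-\phi$. With $|\cdot|$ denoting volume, define
\[
v_j:=-\log_2|\{\Delta\le\rho_j\}|,\qquad j\in\mathbb{Z}.
\]
This sequence is nondecreasing and vanishes for $j\le0$. A $j$-cube that contains a maximizer lies in $\{\Delta\le\rho_j\}$, so
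\begin{equation}\label{eq:budget}
v_j\le Dj\qquad(j\ge0).
\end{equation}

Suppose that each $j$-cube $Q$ has a random score $\hat\phi(Q)$. We call it \textit{accurate} if it is within $\rho_j$ of $\phi$ throughout $Q$. We assume that it is inaccurate with probability at most $\eta_j$. Scores may depend on each other arbitrarily.

Algorithm~\ref{alg:search} reads at most $M_j\ge1$ scores at level $j$. Its list never becomes empty. Only the first point in each $J$-cube matters, so it can be run with a random ordering of these finitely many cubes.

\begin{algorithm}
\caption{Coarse-to-fine search}\label{alg:search}
\small
\begin{algorithmic}[1]
\Function{Search}{$J,M_1,\dots,M_J$}
\State Draw i.i.d.\ uniform points $Z_1,Z_2,\ldots$, independently of the scores, and list them in this order
\For{$j=1,\dots,J$}
\State Keep the longest initial part of the list that occupies at most $M_j$ of the $j$-cubes
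\State Read the scores of the occupied $j$-cubes
\State Delete the points whose cube scores more than $3\rho_j$ below the best of these
\EndFor
\State \Return the $J$-cube of the first remaining point
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:search}
Let $\kappa=1+\lceil3/\beta\rceil$ and $1\le I\le J$. The returned cube lies in $\{\Delta\le6\rho_I\}$, except with probability at most
\begin{equation}\label{eq:search}
\sum_{j=1}^I\Big(\frac1{M_j}+4M_j\eta_j\Big)\,2^{\min(Dj,\,v_I)-v_{j-\kappa}}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $G=\{\Delta\le\rho_I\}$ and $H_j=\{\Delta\le6\rho_{j-1}\}$. Let $\mathcal{C}_j$ be the set of $j$-cubes contained in $H_j$. It has at most $2^{Dj}|H_j|$ members. Put
\[
R_j=|H_j|\min(2^{Dj},1/|G|).
\]
Since $6\rho_{j-1}\le\rho_{j-\kappa}$, the power of two in \eqref{eq:search} is at least $R_j$. We exclude two events for each $j\le I$.

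Let $Z_{i^*}$ be the first point in $G$. By Wald's identity, the expected number of indices $i\le i^*$ with $Z_i\in H_j$ is $|H_j|/|G|$. Hence $Z_1,\dots,Z_{i^*}$ occupy at most $R_j$ members of $\mathcal{C}_j$ in expectation. The first excluded event is that they occupy more than $M_j$. Its probability is at most $R_j/M_j$.

Let $\sigma_j\le\infty$ be the first index by which the points in $G$ have occupied $M_j+1$ different $j$-cubes. Let $\mathcal{W}_j$ consist of the members of $\mathcal{C}_j$ occupied by points with index below $\sigma_j$. We claim that $\EE\#\mathcal{W}_j\le4M_jR_j$. If $|G|\le2M_j2^{-Dj}$, then already $\#\mathcal{C}_j\le2M_jR_j$. Otherwise $R_j=|H_j|/|G|$, and any $M_j$ cubes cover at most half of $G$. In that case $\EE\sigma_j\le2(M_j+1)/|G|$, and Wald's identity gives the claim. The second excluded event is that some member of $\mathcal{W}_j$ has an inaccurate score. As $\mathcal{W}_j$ is independent of the scores, its probability is at most $4M_jR_j\eta_j$.

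Suppose that no excluded event occurs. We show by induction that after round $j\le I$:
\begin{itemize}
\item[a)] $Z_{i^*}$ is on the list;
\item[b)] each $Z_i\in G$ that precedes a listed point is listed;
\item[c)] the $j$-cube of each listed point lies in $H_{j+1}$.
\end{itemize}
This is clear for $j=0$. At the start of round $j$, the $j$-cubes of all listed points belong to $\mathcal{C}_j$, by c). Shortening the list therefore preserves a), and it clearly preserves b). By b), all remaining indices are below $\sigma_j$, since otherwise $M_j+1$ cubes would be occupied. Thus all scores that are read are accurate.

It follows that the best score lies in $[\phi^*-2\rho_j,\phi^*+\rho_j]$, and that the cube of each listed point of $G$ scores at least $\phi^*-2\rho_j$. No such point is deleted, which gives a) and b). A surviving cube scores at least $\phi^*-5\rho_j$, so $\Delta\le6\rho_j$ on it. This is c). The returned cube lies in an $I$-cube that survived round $I$.
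\end{IEEEproof}

\medskip
The \textbf{key insight of this section} is that the search is expensive at level $I$ only if the nearly optimal set has just lost much of its volume. By \eqref{eq:budget}, the total loss of log-volume is at most linear in the number of levels. Expensive levels therefore compete for a limited resource.

\section{Sharp limits for the maximum privacy violation}\label{sec:main}

\subsection{The estimator and a confidence bound}

We call the following procedure CPL (coarse-to-fine privacy loss). Let $r=\lfloor n/4\rfloor$. The first stage selects a $J$-cube $\hat Q\subset\mathcal{Z}$.

If $k=0$, apply Algorithm~\ref{alg:search} to $\phi=\lambda$, so that $D=d$. Compute all scores from the same $r$ runs per database, and take
\begin{equation}\label{eq:par0}
J=\lfloor a^{-1}\log_2n\rfloor,\qquad M_j=\lceil\exp(r2^{-aj}/6)\rceil.
\end{equation}

If $k\ge1$, apply it to $\phi(s)=\max_{t\in C}\lambda(s,t)$, so that $D=k$. A $j$-cube $S$ gets the score $\max_E\hat\lambda(S\times E)$, computed from $\lceil2^{aj}\ln^2n\rceil$ runs per database when it is needed. Take
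\begin{equation}\label{eq:par1}
J=\Big\lfloor\frac1a\log_2\frac n{\ln^4n}\Big\rfloor,\qquad M_j=\Big\lfloor\frac{n2^{-aj}}{\ln^4n}\Big\rfloor.
\end{equation}
This uses $\mathcal{O}(n/\ln n)$ runs. Let $\hat Q$ be the product of the returned cube and its best scoring $E$.

The second stage makes $r$ fresh runs per database and returns the new score $\hat\epsilon_n=\hat\lambda(\hat Q)$. For the finitely many $n$ at which this is undefined or exceeds the budget, return $0$ and take $\hat Q=\mathcal{Z}$.

As in \cite{Sniper}, the fresh counts $X,X'$ also give a confidence bound. With $c_\alpha=\sqrt{2/\alpha}$, put
\[
LB=\max\Big\{0,\;2\ln\frac{(\sqrt{X\vee X'}-c_\alpha)_+}{\sqrt{X\wedge X'}+c_\alpha}\Big\}.
\]

\begin{proposition}\label{prop:LB}
For any algorithm with outputs in $\mathbb{R}^d$, smooth or not, $LB$ is at most the data-specific violation of the selected pair with probability at least $1-\alpha$. Moreover, $LB\ge\hat\epsilon_n-\mathcal{O}(n^{-\beta/a})$ with a deterministic remainder.
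\end{proposition}

Thus $LB$ falls short of $\epsilon^*$ by at most $\err_n+\mathcal{O}(n^{-\beta/a})$. The proofs for this section are in the Appendix.

\subsection{One pair of databases}

\begin{theorem}\label{thm:one}
Let $k=0$. There is a constant $c=c(\beta,d,L)$ with the following properties.
\begin{itemize}
\item[i)] For every $A\in\mathcal{A}$ and $N\ge2$, CPL satisfies
\begin{equation}\label{eq:sum}
\sum_{n\le N}\EE\,\err_n^{a/\beta}\le c\ln N.
\end{equation}
It also satisfies $\err_n=\mathcal{O}_P((\ln n/n)^{\beta/a})$.
\item[ii)] For every $T\ge1$,
\[
\frac1{cT}\le\inf\,\sup_{A\in\mathcal{A}}\,\limsup_{N\to\infty}F_N\big((T/n)^{\beta/a}\big)\le\frac cT,
\]
where the infimum is over all procedures. CPL attains the upper bound for all $T$.
\item[iii)] For every procedure, some $A\in\mathcal{A}$ satisfies
\[
\limsup_{n\to\infty}\PP\big(\err_n>c^{-1}(\ln n/n)^{\beta/a}\big)\ge1/2.
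\]
\end{itemize}
\end{theorem}

The best replacement for \eqref{eq:AKD} along all $n$ is thus $(\ln n/n)^{\beta/a}$, as the classical theory suggests. Summing that rate would give $\ln^2N$ in \eqref{eq:sum}. The new content is the saving of one logarithm, together with the exact order in ii). Knowledge of $L$ can be dropped at an arbitrarily small price.

\begin{corollary}\label{cor:unknown}
Let $k=0$ and $\omega_n\to\infty$. There is a procedure, depending only on $\beta$, $d$ and $(\omega_n)$, such that $F_N(\omega_nn^{-\beta/a})\to0$ for every algorithm that satisfies (A1) and (A2) with some $L$.
\end{corollary}

\subsection{A continuum of databases}

One sample gives information on all outputs, but on only one database. For $k\ge1$, the effect of Section~\ref{sec:search} therefore changes the exponent itself. Define
\[
F^*(\gamma):=\min\Big\{1,\Big(\sqrt{k\gamma/\beta}-\sqrt{1-a\gamma/\beta}\Big)^2\Big\}.
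\]

\begin{theorem}\label{thm:many}
Let $k\ge1$.
\begin{itemize}
\item[i)] If $\beta/(a+k)<\gamma<\beta/a$, then
\[
\inf\,\sup_{A\in\mathcal{A}}\,\liminf_{N\to\infty}F_N(n^{-\gamma})=F^*(\gamma).
\]
The infimum is over all procedures, and CPL attains it for all these $\gamma$ at once.
\item[ii)] For CPL, every $A\in\mathcal{A}$ and every $\gamma<\beta/a$,
\[
\limsup_{N\to\infty}F_N(n^{-\gamma})\le k/a.
\]
If $\gamma<\beta/(a+k)$, then $\PP(\err_n>n^{-\gamma})\to0$.
\end{itemize}
\end{theorem}

Since $F^*(\gamma)>0$ in i), no exponent above $\beta/(a+k)$ can be guaranteed along all $n$. Yet for $k<a$, searching the whole continuum costs nothing in the exponent on a share $1-k/a$ of the sample sizes. This share is optimal, because $F^*(\gamma)\to k/a$ as $\gamma\uparrow\beta/a$. For $k>a$, the curve reaches $1$ earlier.

\begin{corollary}\label{cor:threshold}
Let $k\ge1$ and
\[
\gamma^*:=\begin{cases}\beta/a,&k\le a,\\[2pt] 4\beta k/(a+k)^2,&k>a.\end{cases}
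\]
\begin{itemize}
\item[i)] If $\gamma<\gamma^*$ and $A\in\mathcal{A}$, then CPL satisfies $\PP(\err_n\le n^{-\gamma})\to1$ along a set of positive upper logarithmic density.
\item[ii)] If $\gamma>\gamma^*$, there is a distribution on $\mathcal{A}$ under which every procedure has $\PP(\err_n\le n^{-\gamma})\to0$ along all $n$. This probability includes the draw of $A$. Moreover, $F_N(n^{-\gamma})\to1$ for almost every draw.
\end{itemize}
\end{corollary}

The gain requires an adaptive choice of databases.

\begin{proposition}\label{prop:list}
Let $k\ge1$. There is a distribution on $\mathcal{A}$ such that, for every $\gamma>\beta/(a+k)$ and every non-adaptive procedure, $\err_n>n^{-\gamma}$ with probability tending to one along all $n$. The same holds for the amount by which the violation of a pair selected from these runs falls short of $\epsilon^*$.
\end{proposition}

The last statement applies to the pair chosen by MPL, whatever its list, kernel and bandwidth.

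\begin{example}
Let $\beta=d=1$, so that $a=3$. Table~\ref{tab} lists the two exponents. The continuous data-centric experiment of \cite{AKD} has $k=3$. Over the class with these dimensions, no list chosen in advance guarantees an exponent above $1/6$, even along a subsequence fixed beforehand. For each algorithm in the class, CPL reaches every exponent below $1/3$ infinitely often. Its lower limiting frequency of missing the accuracy $n^{-1/4}$ is at most $1-\sqrt3/2<0.134$.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$k$&1&3&6&12\\
\midrule
$\beta/(a+k)$&$1/4$&$1/6$&$1/9$&$1/15$\\
$\gamma^*$&$1/3$&$1/3$&$8/27$&$16/75$\\
\bottomrule
\end{tabular}
\caption{Worst-case and critical exponents for $\beta=d=1$.}\label{tab}
\end{table}

\section{The hard algorithms}\label{sec:hard}

All lower bounds use one construction. Fix integers $0=j_0<j_1<\cdots$ with gaps $b_i:=j_i-j_{i-1}\ge2$. For a cube $Q$, let $\frac12Q$ be the concentric cube of half the side. Put $Q_0=\mathcal{Z}$, and choose $Q_i=S_i\times E_i$ uniformly among the $2^{(k+d)(b_i-1)}$ $j_i$-cubes in $\frac12Q_{i-1}$. Independently, draw $\xi_1,\xi_2,\ldots$ uniformly from $[1,2]$. With $\theta=(1-2^{-\beta})/4\le1/8$, define on $\mathbb{R}^{k+d}$
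\begin{align*}
\psi_i(z)&=\min\{1,\,2^{j_i+2}\operatorname{dist}_\infty(z,Q_i^c)\},\\
w(z)&=\theta\sum_{i\ge1}\xi_i2^{-\beta j_i}\psi_i(z).
\end{align*}
The bump $\psi_i$ equals $1$ on $\frac12Q_i$ and vanishes outside the interior of $Q_i$. Let $f_0$ be a Lipschitz density that equals $3^{-d}$ on $[-1,1]^d$, for instance a product of trapezoids. The algorithm has the densities
\[
f(s,t)=f_0(t),\quad g(s,t)=f_0(t)\big(1-w(s,t)+w(s,-t)\big).
\]

\begin{lemma}\label{lem:class}
Every such algorithm belongs to $\mathcal{A}$, and
\begin{equation}\label{eq:eps}
\epsilon^*=-\ln\Big(1-\theta\sum_{i\ge1}\xi_i2^{-\beta j_i}\Big).
\end{equation}
This is also the supremum of the loss over all outputs in $\mathbb{R}^d$.
\end{lemma}

For $k\ge1$, regard $s$ as the only record of a database and let $A(s)\sim g(s,\cdot)$. Since $g(0,\cdot)=f_0$, the number $\epsilon^*$ is exactly the data-centric privacy level of the database $0$.

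Write $\bar\PP$ for probability over both the draw of $A$ and the audit. The next lemma says that the height of the $i$th bump cannot be estimated until the bump has been located.

\begin{lemma}\label{lem:hide}
For every procedure, all $i,n\ge1$ and $\delta>0$,
\[
\bar\PP(\err_n\le\delta)\le2\theta^{-1}2^{\beta j_i}\delta+\sqrt{\Lambda_i(n)},
\]
where
\[
\Lambda_i(n)=\begin{cases}n\,2^{-aj_i-k(b_i-1)},&k\ge1,\\ 2^{-d(b_i-1)}\exp(n2^{-aj_i}),&k=0.\end{cases}
\]
For $k\ge1$ and a non-adaptive procedure, one may take $\Lambda_i(n)=n2^{-aj_i-k(j_i-i)}$.
\end{lemma}

A long gap $b_i$ hides the bump well, but long gaps leave room for few bumps. Constant gaps give Theorem~\ref{thm:one}~ii), and geometrically growing gaps give Theorem~\ref{thm:many}. A similar optimization over geometric scales occurs in uniform Diophantine approximation \cite{BL}.

\section{Conclusion}

For a fixed H\"older-smooth algorithm, worst-case rates describe only some of the sample sizes. We have determined their share, up to constants for one pair of databases and exactly, as a lower limit, for a continuum of pairs. The favorable sample sizes depend on the algorithm, and our results do not tell the auditor which they are. The confidence bound is valid at the other sample sizes too. We have not optimized constants or run experiments, and we leave open the cases of unknown $\beta$ and of $\beta>1$.

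\appendices
\section{Proofs and technical details}

\subsection{Proof of Proposition \ref{prop:LB}}

Condition on the first stage. If $\EE X>0$, then
\[
\EE(\sqrt X-\sqrt{\EE X})^2\le\operatorname{Var}(X)/\EE X\le1.
\]
If $\EE X=0$, the left side vanishes. The same holds for $X'$. With probability at least $1-\alpha$, both square roots are therefore within $c_\alpha$ of $\sqrt{\EE X}$ and $\sqrt{\EE X'}$, respectively. On this event, $LB$ is at most the absolute log-ratio of the two probabilities of the selected output cube. This proves validity.

On the scale of counts, the floor is $\tau=r2^{-dJ}/L\gtrsim n^{2\beta/a}$. If $X\vee X'\le\tau$, then $\hat\epsilon_n=0\le LB$. Otherwise, once $\sqrt\tau>c_\alpha$,
\[
LB\ge\hat\epsilon_n+2\ln\frac{1-c_\alpha/\sqrt\tau}{1+c_\alpha/\sqrt\tau}=\hat\epsilon_n-\mathcal{O}(n^{-\beta/a}).
\]

\subsection{Proof of Lemma \ref{lem:class}}

By the choice of $\theta$,
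\begin{equation}\label{eq:tail}
\theta\sum_{l\ge i}\xi_l2^{-\beta j_l}\le\tfrac12\,2^{-\beta j_i}.
\end{equation}
In particular, $0\le w\le1/2$. The perturbations on $C$ and $-C$ have opposite integrals, so $g(s,\cdot)$ is a density. On $\mathcal{Z}$ we have $f=3^{-d}$ and $g=3^{-d}(1-w)\ge1/L$.

Let $z,z'$ be at distance $h>0$. By \eqref{eq:tail}, the terms with $2^{-j_i}\le h$ contribute at most $h^\beta/2$ to $|w(z)-w(z')|$. Each of the finitely many other terms has Lipschitz constant at most $8\theta2^{(1-\beta)j_i}\le h^{\beta-1}$. The sets $\{0<\psi_i<1\}$ are disjoint. Hence, at almost every point of the segment from $z$ to $z'$, at most one term has a nonzero derivative along it. These terms contribute at most $h^\beta$ in total, and (A1) follows.

All bumps equal $1$ at the common point of the cubes $Q_i$. This gives \eqref{eq:eps} and (A2). For $t\in C$, the loss at $(s,-t)$ is $\ln(1+w(s,t))\le-\ln(1-w(s,t))$. For outputs outside $C\cup(-C)$, the loss is zero.

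\subsection{Proof of Lemma \ref{lem:hide}}

Describe each $Q_l$ by its position relative to $Q_{l-1}$. These positions and the $\xi_l$ are independent. Let $A^0$, with density $g^0$, be the algorithm built from the first $i-1$ terms of $w$.

Suppose first that the procedure is run on $A^0$, while its error is still measured against \eqref{eq:eps}. Given the other variables, its output is independent of $\xi_i$. Since $\partial\epsilon^*/\partial\xi_i\ge\theta2^{-\beta j_i}$, the error is at most $\delta$ with probability at most $2\theta^{-1}2^{\beta j_i}\delta$.

Now condition on all variables except the position of $Q_i$. This fixes $A^0$ and $\epsilon^*$. Let $P^0$ be the law of the transcript under $A^0$. Let $P^1$ be its law under $A$, averaged over the position. It suffices to show that $\EE\,\mathrm{TV}(P^0,P^1)\le\sqrt{\Lambda_i(n)}$.

The densities $g(s,\cdot)$ and $g^0(s,\cdot)$ agree unless $s$ is in the interior of $S_i$. In that case they differ only on $E_i\cup(-E_i)$. There both are at least $3^{-d}/2$, and by \eqref{eq:tail} they differ by at most $3^{-d}2^{-\beta j_i}/2$. Their $\chi^2$-divergence in either direction, and hence their Kullback--Leibler divergence, is thus at most $2^{-aj_i}$.

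Let $k\ge1$. For a given position, the chain rule bounds the divergence of the transcript laws by $2^{-aj_i}$ times the $P^0$-expected number of runs with $s$ in the interior of $S_i$. The law $P^0$ does not depend on the position, and $S_i$ is uniform on $2^{k(b_i-1)}$ cubes with disjoint interiors. The average divergence is therefore at most $\Lambda_i(n)$. Pinsker's inequality and convexity finish this case. For a non-adaptive procedure, the queried databases are independent of the whole construction. We may then use the unconditional law of $S_i$, which is uniform on $2^{k(j_i-i)}$ cubes.

Let $k=0$. As $f_0$ is known, the transcript can be simulated from $n$ i.i.d.\ draws from $g$, so it suffices to compare the laws of these draws. Denote the densities for the $B=2^{d(b_i-1)}$ positions by $g_1,\dots,g_B$. The differences $g_l-g^0$ integrate to zero, and no two are nonzero at the same point. Thus $\int g_lg_{l'}/g^0$ equals $1$ for $l\ne l'$ and is at most $1+2^{-aj_i}$ for $l=l'$. The $\chi^2$-divergence of the mixture is
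\[
\frac1{B^2}\sum_{l,l'}\Big(\int\frac{g_lg_{l'}}{g^0}\Big)^n-1\le\frac{\exp(n2^{-aj_i})}B=\Lambda_i(n).
\]
Total variation is at most the square root of this quantity.

\subsection{Proof of Theorem \ref{thm:one} and Corollary \ref{cor:unknown}}

Put $p=a/\beta$. Let $\Delta_n$ be the value of $\epsilon^*-\lambda$ at the center of $\hat Q$. We may assume that $n\ge4$, so that $r\ge n/8$.

\textit{Part i).} Define
\[
K_I=\sum_{l\ge0}2^{-l}(v_{I-l}-v_{I-l-1}).
\]
For $j\le I$ we have $v_I-v_{j-\kappa}\le2^{I-j+\kappa}K_I$. By \eqref{eq:budget},
\begin{equation}\label{eq:K}
K_I\le dI,\qquad\sum_{I=1}^UK_I\le2v_U\le2dU.
\end{equation}
Lemma~\ref{lem:score} allows $\eta_j=4\exp(-r2^{-aj}/3)$. With $y=n2^{-aI}$, the choice \eqref{eq:par0} and $a\ge1$ give, for $j\le I$,
\[
M_j^{-1}+4M_j\eta_j\le33e^{-r2^{-aj}/6}\le33e^{-2^{I-j}y/48}.
\]
Suppose that $y\ge96\cdot2^\kappa(1+K_I)$. Then $I\le J$, and Proposition~\ref{prop:search} yields
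\begin{equation}\label{eq:exp}
\PP(\Delta_n>6\rho_I)\le33\sum_{l\ge0}e^{-2^ly/96}\le66e^{-y/96}.
\end{equation}
Bounding the probability by one for all smaller $n$, we get
\[
\sum_{n\ge1}\PP(\Delta_n>6\rho_I)\lesssim2^{aI}(1+K_I).
\]
Since $\Delta_n\le\rho_0$ and $\rho_J^p\lesssim1/n$,
\[
\Delta_n^p\lesssim\frac1n+\sum_{I=1}^J2^{-aI}\,\mathbf{1}\{\Delta_n>6\rho_I\}.
\]
Sum over $n\le N$ and apply \eqref{eq:K} with $U=\lfloor\log_2N\rfloor$. This shows that $\sum_{n\le N}\EE\Delta_n^p\lesssim\ln N$.

In the second stage $r2^{-aJ}\ge1/8$. Integrating the tail bound of Lemma~\ref{lem:score} shows that the error of the fresh score has $p$th moment $\lesssim\rho_J^p\lesssim1/n$. This proves \eqref{eq:sum}.

For the rate along all $n$, take the largest $I$ with $n2^{-aI}\ge c'\ln n$. Since $K_I\le d\log_2n$, the bound \eqref{eq:exp} applies if $c'$ is large enough. Moreover, $\rho_I\lesssim(\ln n/n)^{1/p}$.

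\textit{Parts ii) and iii).} Markov's inequality gives
\[
n^{-1}\PP\big(\err_n>(T/n)^{1/p}\big)\le T^{-1}\EE\,\err_n^p,
\]
so the upper bound in ii) follows from \eqref{eq:sum}.

For the lower bounds, let all $b_i\ge20$ and put $n_i=b_i2^{aj_i}/2$. For $n\le n_i$ we have $\Lambda_i(n)\le2(\sqrt e/2)^{b_i}\le1/16$. Apply Lemma~\ref{lem:hide} with $\delta=\theta2^{-\beta j_i}/8$. With $c_1=(\theta/8)^p/4$, we obtain
\begin{equation}\label{eq:block}
\bar\PP\big(\err_n>(c_1b_i/n)^{1/p}\big)\ge\tfrac12\quad\text{for }\tfrac{n_i}2<n\le n_i.
\end{equation}
For ii), take the constant gap $b=\max(20,\lceil T/c_1\rceil)$. The blocks in \eqref{eq:block} are disjoint, and their union has logarithmic density $1/(ab)$. The mean of $F_N((T/n)^{1/p})$ over the draw of $A$ is therefore at least $1/(2ab)-o(1)$. Since $F_N$ is bounded, the reverse Fatou lemma gives an $A$ with $\limsup F_N\ge1/(2ab)\gtrsim1/T$.

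For iii), take $j_i=20(2^i-1)$, so that $b_i\gtrsim\ln n_i$. Apply the reverse Fatou lemma to \eqref{eq:block} at $n=\lfloor n_i\rfloor$.

\textit{Corollary \ref{cor:unknown}.} For integers $l\ge2\cdot3^d$, choose increasing $N_l$ such that $\omega_n^p\ge2^lc(\beta,d,l)$ for all $n>N_l$. Use CPL with $L=l$ when $N_l<n\le N_{l+1}$. The class $\mathcal{A}$ grows with $L$, so it contains the given algorithm for all large $l$. By \eqref{eq:sum} and Markov's inequality, such a block contributes at most $2^{-l}$ to $F_N$. Any fixed number of blocks contributes $o(1)$. Hence $F_N\to0$.

\subsection{Proof of the upper bounds in Theorem \ref{thm:many} and Corollary \ref{cor:threshold}}

Here $D=k$. Define
\[
\Psi(I)=\max_{0\le j\le I}\{aj+\min(kj,v_I)-v_j\}.
\]
Insert \eqref{eq:par1} into \eqref{eq:search} and shift the index by $\kappa$. Lemma~\ref{lem:score} allows $\eta_j=4\cdot2^{dj}e^{-(\ln n)^2/3}$, which is smaller than any power of $1/n$. The search therefore fails at level $I\le J$ with probability
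\begin{equation}\label{eq:fail}
\lesssim n^{-1}2^{\Psi(I)}\ln^5n+o(1).
\end{equation}
There are only polynomially many cubes. So with probability $1-o(1)$, all histogram scores at level $J$, including the fresh one, are within $\rho_J$ of $\lambda$ on their cubes. If the search also succeeds, then $\lambda\ge\epsilon^*-8\rho_I$ on $\hat Q$ and $\err_n\le9\rho_I$.

It remains to bound how often $\Psi$ is large. The covering step below is a discrete form of Riesz's one-sided maximal inequality \cite{Riesz}.

\begin{lemma}\label{lem:density}
Let $(v_j)$ be nondecreasing with $0\le v_j\le kj$ for $j\ge0$, and let $a<q<a+k$. The set $\mathcal{E}(q)=\{I\ge1:\Psi(I)>qI\}$ has upper natural density at most $k/q$ and lower natural density at most $(\sqrt k-\sqrt{q-a})^2/q$.
\end{lemma}

\begin{IEEEproof}
For $I\in\mathcal{E}(q)$, let $j=j(I)$ attain the maximum in $\Psi(I)$. The two entries of the minimum give
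\begin{align}
v_I-v_j&>qI-aj,\label{eq:w1}\\
qI&<(a+k)j-v_j.\label{eq:w2}
\end{align}
By \eqref{eq:w1}, $j<I$. By \eqref{eq:w2}, $j(I)\to\infty$ as $I\to\infty$.

Suppose that $\vartheta\ge0$ and that all large $I\in\mathcal{E}(q)$ satisfy
\begin{equation}\label{eq:eff}
I-j(I)\le\vartheta\,(v_I-v_{j(I)}).
\end{equation}
Take the largest such $I\le U$, then the largest one not exceeding $j(I)$, and so on. The resulting intervals $(j(I),I]$ are disjoint, and they cover all but $\mathcal{O}(1)$ elements of $\mathcal{E}(q)\cap[1,U]$. Adding up \eqref{eq:eff} gives
\begin{equation}\label{eq:cover}
\#(\mathcal{E}(q)\cap[1,U])\le\vartheta v_U+\mathcal{O}(1).
\end{equation}
By \eqref{eq:w1}, we may take $\vartheta=1/q$. This proves the first claim.

For the second, write $\liminf v_j/j=k-y$ with $0\le y\le k$, and put $\sigma=q-a>0$. Fix $y'>y$. For large $I\in\mathcal{E}(q)$ we have $v_j\ge(k-y')j$, so \eqref{eq:w2} gives
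\[
1<I/j<(a+y')/q.
\]
If $y<\sigma$, we can choose $y'<\sigma$, and then $\mathcal{E}(q)$ is finite. So let $y\ge\sigma$. The function $u\mapsto(u-1)/(qu-a)$ increases on $[1,\infty)$. Hence
\[
\frac{I-j}{qI-aj}\le\frac{y'-\sigma}{qy'}=:\vartheta,
\]
and \eqref{eq:w1} implies \eqref{eq:eff}. Apply \eqref{eq:cover} along a sequence with $v_U/U\to k-y$, and let $y'\downarrow y$. The lower density is at most
\[
\frac{(k-y)(y-\sigma)}{qy}=\frac{k+\sigma-y-k\sigma/y}q\le\frac{(\sqrt k-\sqrt\sigma)^2}q.
\]
\end{IEEEproof}

Let $\beta/(a+k)<\gamma<\beta/a$ and $q=\beta/\gamma$. Choose $a<q''<q'<q$ and put $I(n)=\lfloor\log_2n/q'\rfloor$. For large $n$ we have $1\le I(n)\le J$ and $9\rho_{I(n)}\le n^{-\gamma}$. If $I(n)\notin\mathcal{E}(q'')$, then $2^{\Psi(I(n))}\le n^{q''/q'}$. By \eqref{eq:fail}, $\PP(\err_n>n^{-\gamma})\to0$ along these $n$.

Each value of $I(n)$ is taken on a block of integers whose reciprocals sum to $q'\ln2+o(1)$. The lower and upper logarithmic densities of $\{n:I(n)\in\mathcal{E}(q'')\}$ thus equal the corresponding natural densities of $\mathcal{E}(q'')$. Apply Lemma~\ref{lem:density} and let $q''\uparrow q$. We obtain $\liminf F_N\le F^*(\gamma)$ and $\limsup F_N\le k/a$. The second bound extends to smaller $\gamma$ by monotonicity.

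If $0<\gamma<\beta/(a+k)$, choose $a+k<q'<q$ instead. Since $\Psi(I)\le(a+k)I$, the bound \eqref{eq:fail} then tends to zero along all $n$.

For Corollary~\ref{cor:threshold}~i), we may assume that $\gamma>\beta/(a+k)$. We have $F^*(\gamma)<1$ exactly when $\sqrt k<\sqrt q+\sqrt{q-a}$. For $k\le a$ this holds for all $q>a$. For $k>a$ it holds exactly when $q>(a+k)^2/(4k)$. Thus $\gamma<\gamma^*$ implies $F^*(\gamma)<1$. For $q''$ close to $q$, the set $\{n:I(n)\notin\mathcal{E}(q'')\}$ then has positive upper logarithmic density.

\subsection{Proof of the lower bounds in Theorem \ref{thm:many} and Corollary \ref{cor:threshold}}

Let $q=\beta/\gamma$. Fix $\mu\in(0,1)$ with $q_1:=a+k(1-\mu)>q$, and use the construction with $j_i=\lfloor\mu^{-i}\rfloor+2i-1$. Then $j_i\sim\mu^{-i}$ and
\[
aj_i+k(b_i-1)=(q_1+o(1))j_i.
\]
For small $\zeta>0$, let $\mathcal{N}_\zeta$ be the set of $n$ with
\begin{equation}\label{eq:window}
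(q+\zeta)j_i\le\log_2n\le(q_1-\zeta)j_i\quad\text{for some }i\ge1.
\end{equation}
For such $n$ and $i$, we have $2^{\beta j_i}n^{-\gamma}\le2^{-\gamma\zeta j_i}$ and $\Lambda_i(n)\le2^{-(\zeta-o(1))j_i}$. By Lemma~\ref{lem:hide}, there is $\zeta'>0$ such that every procedure satisfies
\begin{equation}\label{eq:poly}
\bar\PP(\err_n\le n^{-\gamma})\le n^{-\zeta'}\quad\text{for all large }n\in\mathcal{N}_\zeta.
\end{equation}
By Tonelli's theorem, almost every $A$ therefore satisfies
\[
\sum_{n\in\mathcal{N}_\zeta}\frac1n\,\PP(\err_n\le n^{-\gamma})<\infty
\]
for all small rational $\zeta$. For such an $A$, $\liminf F_N(n^{-\gamma})$ is at least the lower logarithmic density of each of these sets $\mathcal{N}_\zeta$.

If $\mu q_1>q$, consecutive windows \eqref{eq:window} eventually overlap for small $\zeta$. Then $\mathcal{N}_\zeta$ contains all large integers. If $\mu q_1\le q$, the windows are eventually disjoint. The proportion they cover has its local minima at their left endpoints, so the lower density is
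\[
\lim_{i\to\infty}\frac{(q_1-q-2\zeta)\sum_{l<i}j_l}{(q+\zeta)j_i}=\frac{(q_1-q-2\zeta)\mu}{(q+\zeta)(1-\mu)}.
\]
Letting $\zeta\downarrow0$, we find in both cases that
\[
\liminf_{N\to\infty}F_N(n^{-\gamma})\ge\min\Big\{1,\frac{(q_1-q)\mu}{q(1-\mu)}\Big\}.
\]

For Theorem~\ref{thm:many}~i), put $\sigma=q-a\in(0,k)$ and $\mu=1-\sqrt{\sigma/k}$. Then $q_1-q=\sqrt\sigma(\sqrt k-\sqrt\sigma)>0$ and $\mu/(1-\mu)=(\sqrt k-\sqrt\sigma)/\sqrt\sigma$. The right side equals $F^*(\gamma)$.

For Corollary~\ref{cor:threshold}~ii), note that
\[
\sup_{0<\mu<1}\mu\big(a+k(1-\mu)\big)=\beta/\gamma^*.
\]
The supremum is approached as $\mu\uparrow1$ if $k\le a$, and attained at $\mu=(a+k)/(2k)$ otherwise. For $\gamma>\gamma^*$ we can thus arrange $\mu q_1>q$. Then \eqref{eq:poly} holds for all large $n$, and $F_N\to1$ for almost every $A$.

\subsection{Proof of Proposition \ref{prop:list}}

Take $j_i=i(i+1)$ and choose $q'$ with $\beta/\gamma<q'<a+k$. Since $j_{i+1}/j_i\to1$, there are indices $i=i(n)$ with $j_i\sim\log_2n/q'$. For these,
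\[
2^{\beta j_i}n^{-\gamma}\to0,\qquad n2^{-aj_i-k(j_i-i)}\to0.
\]
The non-adaptive case of Lemma~\ref{lem:hide} gives the first statement.

Let $\hat s$ index the selected pair. If the runs come from $A^0$, then $\hat s$ is independent of the position of $Q_i$ within $Q_{i-1}$. It lies in the interior of $S_i$ with probability at most $2^{-k(b_i-1)}\to0$. By the total variation bound in the proof of Lemma~\ref{lem:hide}, this probability also tends to zero when the runs come from $A$. For $\hat s$ outside the interior of $S_i$, all bumps from the $i$th on vanish. The violation of the selected pair is then at most $\epsilon^*-\theta2^{-\beta j_i}$, which is below $\epsilon^*-n^{-\gamma}$ for large $n$.

\end{document}
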